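\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\hull}{\textsc{Hull-OPT}}

\title{The Price of Throttle-Proofness in Contextual Bandit Reverse Auctions\\
with Per-Query Bids or Per-Round Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patra, Damle, Padala and Gujar (AAMAS 2026) propose a reverse auction that elicits the costs of LLM providers while learning their quality, which is linear in a $d$-dimensional query, and they state a regret bound of order $\sqrt T$. We ask whether such a guarantee can also cover \emph{throttling}, in which a provider deliberately gives worse answers. Throttling can pay because linear extrapolation puts negative weight on some past answers. We show that preventing it moves the dimension into the exponent of $T$. Fix $d\ge2$, the number of providers, and uniform cost priors, and consider randomized mechanisms that are ex-post truthful, individually rational and throttle-proof. If providers bid on each query, the minimax regret is $\widetilde\Theta(T^{(d+4)/(d+6)})$, and the minimax loss in the user's expected utility is $\Theta(T^{(d+4)/(d+8)})$. Here regret includes any rent left to a provider of the highest cost. If providers bid once and the incentive constraints hold round by round, as in the truthfulness definition of Patra et al., both quantities are $\Omega(T^{d/(d+4)})$, even with full feedback. This excludes $\sqrt T$ regret for every $d\ge5$. In both settings, $O(\log T)$ dimensions suffice to force a loss of $\Omega(T/\log^2T)$, even for i.i.d.\ queries. The upper bounds come from a deterministic mechanism that predicts with non-negative weights only.
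\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A user who buys answers from competing \emph{Large Language Model} (LLM) providers knows neither what an answer costs to produce nor how good it will be. Patra et al.~\cite{patra} treat the two unknowns together. They learn quality with a linear contextual bandit, feed the estimates to Myerson's optimal reverse auction~\cite{myerson}, and state that the resulting mechanism is truthful with regret of order $\sqrt T$ over $T$ queries.

Their providers can misreport only costs. In a reverse auction, however, the seller also produces the data from which the buyer learns, and it can always produce a worse answer. We call this \emph{throttling}. If quality is estimated by a sample mean, throttling only lowers the estimate. A linear model behaves differently. Suppose that quality $v(z)$ is affine in the difficulty $z$ of a query, and that the user has seen the difficulties $0$ and $1/2$. She predicts
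\[
v(1)=2v(1/2)-v(0).
\]
A provider that spoils its answers to easy queries now appears to improve with difficulty. It wins more of the hard queries, and it is paid more for them.

\paragraph{Our Goal.}
We call a mechanism \emph{throttle-proof} if lowering its own rewards never raises a provider's utility. We ask how much regret it costs to add this property to the incentive guarantees of~\cite{patra}. Throttling saves no cost in our model. Savings would make it more attractive, so they would leave our lower bounds intact.

\paragraph{Challenges.}
The example defeats one estimator, whereas a lower bound must handle every mechanism. A mechanism could (i) offset the gain from throttling with a performance bonus, (ii) use nonlinear or random prices, including rare high prices that reward good answers, and (iii) choose adaptively what to observe. Moreover, an instance built to mislead the user on one query need not mislead her on the others, so errors do not add up automatically.

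\paragraph{Our Approach.}
We measure the influence of each past reward on each later rent. Throttle-proofness bounds the total negative influence by the sensitivity of a bonus for which the user must pay. Suppose now that a query lies at distance $\eps$ outside the convex hull of the other queries seen so far. Without negative influences, pricing it to accuracy much better than $\eps$ takes about $\eps^{-2}$ observations of that same query. There are sequences of about $\eps^{-d/2}$ such queries, although the model has only $d$ parameters. Integration by parts over a ball of parameters makes all their errors count at once. A volume argument shows that no such sequence is longer, which gives a matching mechanism.

\paragraph{Our Contributions.}
We use the virtual-surplus regret of~\cite{patra}, with an outside option and with any rent of the highest-cost type added. Its average over costs is the user's \emph{loss} against the optimal auction. The lower bounds use uniform priors and apply to all randomized mechanisms that are ex-post truthful, individually rational and throttle-proof. In the first three results, $d\ge2$ is fixed.

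\textbf{First,} when $M\le T$ providers bid on each query and care about total utility, the minimax regret is $\widetilde\Theta(M^{2/(d+6)}T^{(d+4)/(d+6)})$. For fixed $M$, the minimax loss is $\Theta(T^{(d+4)/(d+8)})$ (Corollary~\ref{cor:main}). Without throttle-proofness, the exponents $2/3$ and $1/2$ are achievable in every dimension (Proposition~\ref{prop:ridge}).
\textbf{Second,} these rates are attained by \hull\ (Algorithm~\ref{alg:hull}), which is deterministic and never pays more than the highest possible cost.
\textbf{Third,} when providers bid once and the constraints hold in each round, loss and regret are $\Omega(T^{d/(d+4)})$. This holds even if the user sees all rewards, and in that case the loss bound is tight for fixed $M$. So for $d\ge5$, no mechanism can add per-round throttle-proofness to the guarantees stated in~\cite{patra}.
\textbf{Last,} in both settings the loss is $\Omega(T/\log^2T)$ once $d\ge1+\lceil8\ln T\rceil$, even for i.i.d.\ queries (Theorem~\ref{thm:lower}).

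Our lower bounds do not cover a single bid combined with constraints on total utility only.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}

We discuss strategic bids, strategic rewards, and the origins of our tools.

\paragraph{MABs and Mechanism Design}
Deterministic truthful multi-armed bandit (MAB) auctions for clicks have regret $\Omega(T^{2/3})$~\cite{bss,dk}, and resampling the bids restores $\widetilde O(\sqrt T)$~\cite{bks}. Contexts were added in~\cite{ajg}. The closest work is~\cite{patra}, whose model and benchmark we use. Chen, Feng and Zhao~\cite{cfz} study procurement with finitely many contexts. They obtain $\widetilde O(T^{2/3})$ welfare regret with exact truthfulness, and a tight regret--incentive trade-off for frozen payments. They also point out gaps in the monotonicity proof of~\cite{patra}; we do not use that proof. Rontogiannis et al.~\cite{rvg} let LLM providers bid in every round while learning their own costs. In these works the agents cannot alter the rewards. The bid-independent exploration in \hull\ is the standard device of~\cite{bss,dk}.

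\paragraph{Strategic Rewards}
Braverman et al.~\cite{bmsw} study arms that withhold rewards. Esmaeili et al.~\cite{ess} and Collina et al.~\cite{cgr} elicit effort with learning algorithms that are monotone in an agent's performance, and monotonicity constraints have a long history in contract theory~\cite{innes}. Throttle-proofness is a constraint of this kind. To our knowledge, its effect on the regret of a linear contextual auction has not been determined before. Strategyproof regression~\cite{dfp} concerns a different incentive: agents there want predictions close to their labels, while ours want high predictions.

\paragraph{Non-Negative Weights and Convex Geometry}
Avoiding extrapolation through non-negative weights is familiar from synthetic controls~\cite{adh}. Our cap-volume estimates are of the type used to approximate convex bodies by polytopes~\cite{dudley,bi}. Disjoint spherical caps also underlie lower bounds for ReLU bandits~\cite{dym}. There the reward function is one-sided; here it is linear, and the one-sidedness comes from incentives. Integrating a Cram\'er--Rao bound by parts is the idea behind the van Trees inequality~\cite{gl}.

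%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

This section gives the model, the payment identity and the two performance measures. Table~\ref{tab:not} lists the main symbols.

\begin{table}[t]
\centering
\caption{Notations}\label{tab:not}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$T,\ M,\ d$&Numbers of rounds, providers and features\\
$x_t,\ \theta_i$&Query in round $t$; parameter of provider $i$\\
$r_{i,t},\ v_{i,t}$&Reward and its mean $\theta_i^\top x_t$\\
$c_{i,t},\ b_{i,t}$&Cost and bid, both in $[0,1]$\\
$\mathcal A_{i,t},\ p_{i,t}$&Selection indicator and payment\\
$\Psi_i,\ w_{i,t}$&Virtual cost; virtual surplus $v_{i,t}-\Psi_i(c_{i,t})$\\
$\omega$&Environment of a provider: queries, rivals' bids and rivals' rewards\\
$h_i$&Truthful utility of provider $i$ when all its costs are $1$\\
\bottomrule
\end{tabular}
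\end{table}

\subsection{Model}

\paragraph{Setup}
The queries $x_1,\dots,x_T\in\R^d$ are fixed before play, and $d\ge2$. Queries and parameters have Euclidean norm at most $1$. The rewards $r_{i,t}\in[0,1]$ are independent, with means $v_{i,t}=\theta_i^\top x_t$. In each round, a possibly randomized mechanism selects at most one provider, using the bids received so far and the rewards observed in earlier rounds. It then observes the reward of the selected provider. This \emph{bandit feedback} is the default. With \emph{full feedback}, it observes all rewards of the round. Our lower bounds allow the mechanism to know all queries in advance, to pay unselected providers, and to compute its payments after round $T$.

\paragraph{Provider Costs and Bids}
In~\cite{patra}, a cost is a private per-token cost times a token count that depends on the query. The model there has a bid in each round and is then specialized to a constant cost and a single bid. We treat both protocols.
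\begin{itemize}
\item[(Q)] \emph{Per-query bids.} The private cost sequence $c_i$ and the bid sequence $b_i$ range over $[0,1]^T$. The bid $b_{i,t}$ arrives in round $t$.
\item[(S)] \emph{Single bid.} The sequences $c_i$ and $b_i$ are constant.
\end{itemize}

\paragraph{Utilities}
Fix a provider $i$ and its environment $\omega=(x,b_{-i},r_{-i})$. For a reward sequence $r_i\in[0,1]^T$, let
\[
u_{i,t}(b_i,r_i\mid c_i)=\E[p_{i,t}-c_{i,t}\mathcal A_{i,t}],\qquad U_i=\sum_tu_{i,t},
\]
where the expectation is over the mechanism's coins only.

\begin{definition}[Ex-Post Incentive Compatibility (EPIC) and Individual Rationality (IR)]\label{def:epic}
Under (Q), a mechanism is EPIC if $U_i(c_i,r_i\mid c_i)\ge U_i(b_i,r_i\mid c_i)$, and IR if $U_i(c_i,r_i\mid c_i)\ge0$, for all $i,\omega,r_i,c_i,b_i$. Under (S), we require these inequalities for each $u_{i,t}$.
\end{definition}

The per-round form follows \cite[Definition~5]{patra}, which we read as holding for each fixed realization of queries and rewards. It is the requirement needed when a provider may weight the rounds in a way that the user does not know.

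\subsection{Optimal Reverse Auction}

The cost sequences are independent of each other and of the queries and rewards. Each $c_{i,t}$ has distribution $F_i$ with a positive density $f_i$ on $[0,1]$. The dependence across rounds is arbitrary. We assume that $\Psi_i(c)=c+F_i(c)/f_i(c)$ is continuous and strictly increasing. We also assume that, for a constant $\Lambda$, the variable $\Psi_i(c_{i,t})$ is at most $\Lambda$ and has a density bounded by $\Lambda$. The uniform prior has $\Psi_i(c)=2c$ and satisfies these conditions.

Fix $i$ and $\omega$, and write $r$ for $r_i$. Let $h_i(r)=U_i(\one,r\mid\one)$. Under (Q), let $\alpha_t(s;r)$ be the probability that $i$ is selected in round $t$ if it bids $1$ in all earlier rounds and $s$ in round $t$. Under (S), let it be that probability when the single bid is $s$. In both cases, $\alpha_t$ depends on $r$ only through $r_1,\dots,r_{t-1}$. Define
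\[
\Phi(c;r)=h_i(r)+\sum_{t=1}^T\int_{c_t}^1\alpha_t(s;r)\,ds,\qquad c\in[0,1]^T .
\]
The next lemma combines Myerson's envelope argument with the fact that a selection cannot depend on later bids.

\begin{lemma}\label{lem:myerson}
In an EPIC mechanism, each $\alpha_t(\cdot;r)$ is non-increasing, and a truthful provider with costs $c$ has utility $\Phi(c;r)$. It is selected in round $t$ with probability $\alpha_t(c_t;r)$ whenever $c_t\in(0,1)$ is a continuity point of $\alpha_t(\cdot;r)$.
\end{lemma}

\begin{proof}
Consider (Q). Let $U(c)$ be the truthful utility, and let $a_t(b_1,\dots,b_t)$ be the selection probability in round $t$. EPIC says that
\[
U(c)\ge U(b)+\sum_ta_t(b_1,\dots,b_t)(b_t-c_t)\qquad\text{for all }b,c.
\]
So, as a function of $c_t$ alone, $U$ is convex and $1$-Lipschitz with subgradient $-a_t$. Hence $a_t(c_{<t},\cdot)$ is non-increasing, and lowering coordinate $t$ from $1$ to $c_t$ raises $U$ by $\int_{c_t}^1a_t(c_{<t},s)\,ds$.

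Start from $\one$ and lower the coordinates in the order $T,T-1,\dots,1$. At each step the earlier coordinates still equal $1$, so $U(c)=\Phi(c;r)$. It follows that, for every $c_{<t}$, the functions $a_t(c_{<t},\cdot)$ and $\alpha_t(\cdot;r)$ have the same integral over every interval. Both are monotone, so they agree at the interior continuity points of $\alpha_t(\cdot;r)$.

Under (S), the one-dimensional argument applies to each round. It shows that $\alpha_t(\cdot;r)$ is non-increasing and that
\begin{equation}\label{eq:round}
u_{i,t}(s,r\mid s)=u_{i,t}(1,r\mid1)+\int_s^1\alpha_t(z;r)\,dz .
\end{equation}
Summing over $t$ gives the utility formula. The last assertion holds by definition.
\end{proof}

\subsection{Regret and Loss}

Let $w_{i,t}=v_{i,t}-\Psi_i(c_{i,t})$. For truthful providers with costs $c$, define
\begin{equation}\label{eq:reg}
\Reg(c)=\E\sum_{t=1}^T\Big[\max\{0,\max_iw_{i,t}\}-\sum_i\mathcal A_{i,t}w_{i,t}\Big]+\sum_i\E\,h_i .
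\end{equation}
The first term is the regret of~\cite{patra}, with the option of leaving a query unassigned, as their optimal auction does. The second term is non-negative by IR, and it is zero for their payment rule and for ours. We include it because a bonus would otherwise be free.

If the parameters are known, running the optimal reverse auction in each round gives the user expected utility $\mathrm{OPT}=\E\sum_t\max\{0,\max_iw_{i,t}\}$. Define
\[
\Loss=\mathrm{OPT}-\E\sum_{i,t}(\mathcal A_{i,t}v_{i,t}-p_{i,t}),
\]
where the expectation now includes the costs. By Lemma~\ref{lem:myerson} and Fubini's theorem, the expected payment to $i$ is $\E[h_i+\sum_t\Psi_i(c_{i,t})\mathcal A_{i,t}]$. Therefore every EPIC mechanism satisfies
\begin{equation}\label{eq:loss}
\Loss=\E_c\,\Reg(c).
\end{equation}
In particular, no EPIC and IR mechanism earns more than $\mathrm{OPT}$. We write $\Loss_T$ for the supremum of $\Loss$ over queries, parameters and reward distributions. We write $\Reg_T$ for the supremum of $\Reg(c)$ over these and over $c$. By \eqref{eq:loss}, $\Reg_T\ge\Loss_T$.

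%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Our Approach}

We first define the additional incentive constraint, and then give a mechanism that meets it.

\subsection{Throttle-Proofness}

\begin{definition}[Throttle-Proof]
Under (Q), a mechanism is \emph{throttle-proof} if
\[
U_i(c_i,r_i\mid c_i)\ge U_i(c_i,r_i'\mid c_i)
\]
for all $i,\omega,c_i$ and all $r_i'\le r_i$ (coordinatewise). Under (S), we require this inequality for each $u_{i,t}$. A mechanism is \emph{admissible} if it is EPIC, IR and throttle-proof.
\end{definition}

An admissible mechanism also deters a provider from misreporting and throttling together: apply EPIC at $r_i'$ and then throttle-proofness. The optimal auction for known parameters ignores the rewards, so it is admissible. Thus the new constraint does not change the benchmark.

\begin{lemma}\label{lem:mono}
In an admissible mechanism, under either protocol, $\Phi(c;\cdot)$ is non-decreasing for every $c\in[0,1]^T$.
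\end{lemma}

\begin{proof}
Under (Q), $\Phi$ is the truthful utility. Under (S), \eqref{eq:round} gives $\Phi(c;r)=\sum_tu_{i,t}(c_t,r\mid c_t)$, and each term is non-decreasing in $r$.
\end{proof}

\subsection{\hull: Prediction with Non-Negative Weights}

For a set $E$ of rounds, let
\[
C(E)=\Big\{\sum_{\tau\in E}a_\tau x_\tau:\ a_\tau\ge0,\ \sum_{\tau\in E}a_\tau\le2\Big\},\qquad C(\emptyset)=\{0\}.
\]
Algorithm~\ref{alg:hull} keeps $m$ disjoint sample sets for each provider. It explores unless every set can reproduce the current query to within $\eps$. Otherwise each set gives a prediction with bias at most $\eps$, and averaging the $m$ predictions controls the noise. Each distance is computed by a convex quadratic program.

\begin{algorithm}[t]
\caption{\hull}\label{alg:hull}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eps\in(0,1]$
\State $m\gets\lceil\eps^{-2}\rceil$; $E_{i,j}\gets\emptyset$ for all $i\in[M]$, $j\in[m]$
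\For{$t=1,\dots,T$}
  \If{$\operatorname{dist}(x_t,C(E_{i,j}))>\eps$ for some $(i,j)$} \Comment{exploration round}
    \State Take the first such pair, select $i$, pay it $1$, and add $t$ to $E_{i,j}$
  \Else \Comment{auction round}
    \State For each $(i,j)$, let $(a_\tau)_{\tau\in E_{i,j}}$ be the least-norm weights of the point of $C(E_{i,j})$ nearest $x_t$
    \State $\hat v_{i,t}\gets\min\big\{1,\ \frac1m\sum_{j}\sum_{\tau\in E_{i,j}}a_\tau r_{i,\tau}\big\}$ for each $i$
    \State Select the first maximizer of $\hat v_{i,t}-\Psi_i(b_{i,t})$, provided that the maximum is positive
    \State Pay it the supremum of the bids in $[0,1]$ with which it would have been selected
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical Analysis}

We prove the incentive and regret guarantees of \hull, and then the lower bounds. Unless stated otherwise, implied constants may depend on $d$ and $\Lambda$.

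\subsection{Incentive Properties of \hull}

\begin{theorem}\label{thm:ic}
\hull\ is admissible under both (Q) and (S). Its payments lie in $[0,1]$, and $h_i=0$.
\end{theorem}

\begin{proof}
The exploration schedule and the weights depend only on the queries. So utility in an exploration round is non-negative and does not depend on bids or rewards. Also, $\hat v_{i,t}$ is a non-decreasing function of $r_i$ that does not depend on bids or on $r_{-i}$.

In an auction round, let $z$ be the supremum of the winning bids of $i$ in $[0,1]$, with $z=0$ if there are none. Then $z$ does not depend on $b_i$ and is non-decreasing in $r_i$. Bids below $z$ win and are paid $z$, and bids above $z$ lose. A truthful bid earns $\max\{z-c_{i,t},0\}$, and no bid earns more. This quantity is non-negative, is non-decreasing in $r_i$, and is zero if $c_{i,t}=1$. Thus all three constraints hold in each round, and hence in total.
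\end{proof}

\subsection{Regret Analysis of \hull}

The following lemma takes the place of the elliptical potential bound for linear bandits.

\begin{lemma}\label{lem:volume}
Each set $E_{i,j}$ has $O(\eps^{-d/2})$ elements.
\end{lemma}

\begin{proof}
Since $0\in C(E)$ for every $E$, each added query has norm greater than $\eps$. Write it as $x_t=\rho_ty_t$ with $\rho_t=\|x_t\|_\infty\in(\eps/\sqrt d,1]$. The point $y_t$ lies on one of the $2d$ facets of $[-1,1]^d$. Group the rounds of $E_{i,j}$ by facet and by the integer $\ell\ge0$ for which $\rho_t\in(2^{-\ell-1},2^{-\ell}]$. For a non-empty group, $\eta:=2^\ell\eps/\sqrt d$ is at most $1$.

Within a group, each $y_t$ after the first is at distance greater than $\eta$ from the convex hull $P$ of its predecessors. Indeed, suppose that a convex combination $\sum\lambda_\tau y_\tau$ is within $\eta$ of $y_t$. The weights $a_\tau=\lambda_\tau\rho_t/\rho_\tau$ sum to at most $2$ and reproduce $x_t$ to within $\rho_t\eta\le\eps$. Then $t$ would not have been added.

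Work in the $(d-1)$-dimensional affine span of the facet, and let $\mathbb B$ be the unit ball of its direction space. Choose a unit vector $u$ in that space with $u^\top y_t\ge\max_{y\in P}u^\top y+\eta$. The cap
\[
\{y_t+z:\ z\in\mathbb B,\ u^\top z>1-\eta\}
\]
is disjoint from $P+\mathbb B$ and lies in $\operatorname{conv}(P\cup\{y_t\})+\mathbb B$. Its closure contains a cone of height $\eta$ over a $(d-2)$-dimensional ball of radius $\sqrt\eta$. So each addition raises the volume of $P+\mathbb B$ by $\Omega(\eta^{d/2})$. That volume never exceeds $4^{d-1}$. Hence the group has $O((2^\ell\eps)^{-d/2})$ elements. Summing over facets and over $\ell$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
Under either protocol, the following hold.
\begin{enumerate}
\item If $M\le T$, then \hull\ with $\eps=(M/T)^{2/(d+6)}$ has $\Reg_T=O\big(M^{2/(d+6)}T^{(d+4)/(d+6)}\sqrt{\ln(2M)}\big)$.
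\item For fixed $M$, \hull\ with $\eps=T^{-2/(d+8)}$ has $\Loss_T=O(T^{(d+4)/(d+8)})$.
\item For fixed $M$ and full feedback, an admissible mechanism has $\Loss_T=O(T^{d/(d+4)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:volume}, there are $O(M\eps^{-(d+4)/2})$ exploration rounds. Each adds at most $1+\Lambda$ to \eqref{eq:reg}.

In an auction round, the estimate before truncation has bias at most $\eps$, because $\|\theta_i\|\le1$. Its weights $a_\tau/m$ are deterministic, and their squares sum to at most $4/m\le4\eps^2$. By Hoeffding's lemma, its noise is sub-Gaussian with variance proxy $\eps^2$. Truncation does not increase the error. Hence $\eta_t=\max_i|\hat v_{i,t}-v_{i,t}|$ satisfies
\[
\E\eta_t\le\eps\big(1+\sqrt{2\ln(2M)}\big),\qquad \E\eta_t^2\le2M\eps^2 .
\]

\noindent\textbf{Part 1:}
An auction round has regret at most $2\eta_t$. The total is $O(M\eps^{-(d+4)/2}+T\eps\sqrt{\ln(2M)})$.

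\medskip\noindent\textbf{Part 2:}
An auction round has zero regret unless two of the numbers $0,w_{1,t},\dots,w_{M,t}$ are within $2\eta_t$ of each other. The costs are independent of $\eta_t$. So, given $\eta_t$, this event has probability at most $4\Lambda\eta_t\binom{M+1}2$. The round therefore has loss $O(\eps^2)$, and the total is $O(\eps^{-(d+4)/2}+T\eps^2)$.

\medskip\noindent\textbf{Part 3:}
With full feedback, a round can join a sample set without a forced selection. Keep separate sample sets for each accuracy $2^{-\ell}$, where $0\le\ell\le L=\lceil\frac2{d+4}\log_2T\rceil$. In every round, run the auction with the estimates of the largest $\ell$ at which the round joins no set. If there is no such level, use zero estimates and put $\ell=-1$. The level depends only on the queries, so the proof of Theorem~\ref{thm:ic} applies.

A round at level $\ell$ has loss $O(4^{-\ell})$. If $\ell<L$, it joins a set at level $\ell+1$, so there are $O(2^{\ell(d+4)/2})$ such rounds. The total loss is $O(\sum_{\ell<L}2^{\ell d/2}+T4^{-L})=O(T^{d/(d+4)})$.
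\end{proof}

For comparison, the standard ridge estimator (see, e.g.,~\cite{chu}) gives exponents that do not depend on $d$.

\begin{proposition}\label{prop:ridge}
For fixed $M$ and $d$, under either protocol, there is an EPIC and IR mechanism with $\Reg_T=\widetilde O(T^{2/3})$, and one with $\Loss_T=\widetilde O(\sqrt T)$.
\end{proposition}

\begin{proof}
Keep one sample set $E_i$ for each provider, and let $A_i=I+\sum_{\tau\in E_i}x_\tau x_\tau^\top$. Explore the first $i$ with $x_t^\top A_i^{-1}x_t>\eps^2$, if there is one. This multiplies $\det A_i\le(1+T)^d$ by more than $1+\eps^2$, so there are $\widetilde O(\eps^{-2})$ exploration rounds. In other rounds, the signed weights $a_\tau=x_\tau^\top A_i^{-1}x_t$ satisfy
\[
\Big\|x_t-\sum_\tau a_\tau x_\tau\Big\|^2+\sum_\tau a_\tau^2=x_t^\top A_i^{-1}x_t\le\eps^2 .
\]
Run the auction with the estimates $\sum_\tau a_\tau r_{i,\tau}$. The arguments above give EPIC, IR, regret $\widetilde O(\eps^{-2}+T\eps)$ and loss $\widetilde O(\eps^{-2}+T\eps^2)$. Take $\eps=T^{-1/3}$ and $\eps=T^{-1/4}$, respectively.
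\end{proof}

\subsection{Lower Bounds for All Admissible Mechanisms}

\begin{theorem}\label{thm:lower}
Let the priors be uniform and let $M\ge1$. Every admissible mechanism satisfies the following bounds, already for Bernoulli rewards. In Parts 1--3, $d\ge2$ is fixed and $T$ is sufficiently large.
\begin{enumerate}
\item Under (Q), if $M\le T$, then $\Reg_T=\Omega\big(M^{2/(d+6)}T^{(d+4)/(d+6)}/\log T\big)$.
\item Under (Q), $\Loss_T=\Omega(T^{(d+4)/(d+8)})$.
\item Under (Q) or (S), even with full feedback, $\Loss_T=\Omega(T^{d/(d+4)})$.
\item Under (Q) or (S), even with full feedback, if $T\ge2$ and $d\ge1+\lceil8\ln T\rceil$, then $\Loss_T=\Omega(T/\log^2T)$ with an absolute constant.
\end{enumerate}
For the expected loss on i.i.d.\ queries from a suitable known distribution, Part 4 holds as stated, and Parts 2 and 3 hold with $d-2$ in place of $d$.
\end{theorem}

We construct the queries, prove that accurate prices require many observations of each of them, and then convert pricing errors into regret.

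\paragraph{Hard Queries}
All queries below have the form $x_t=\frac12(1,z_t)$, with $z_t\in\R^{d-1}$ and $\|z_t\|\le1$. Throughout, $0<\eps\le1/8$.

\begin{definition}[Design]\label{def:design}
A \emph{$(K,\eps)$-design} is a possibly random sequence of such queries, together with a partition of $[T]$ into blocks, such that:
\begin{enumerate}
\item $S=\sum_B|B|^2$ satisfies $\E S\le2T^2/K$;
\item for each block $B$ there is a vector $\Delta_B$ with $\|\Delta_B\|\le1$ such that $\Delta_B^\top x_\tau=\eps$ for all $\tau\in B$, and $\Delta_B^\top x_\tau\le0$ for all $\tau\notin B$ with $\tau<\max B$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:design}
There is $\kappa=\kappa(d)>0$ such that a $(K,\eps)$-design exists with $K=\min\{T,\lceil\kappa\eps^{-k/2}\rceil\}$. It can be taken deterministic with $k=d$, or i.i.d.\ with $k=d-2$. If $d\ge1+8\ln T$, there is an i.i.d.\ $(T,1/16)$-design.
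\end{lemma}

\begin{proof}
Let $\mathcal U$ be a maximal set of unit vectors in $\R^{d-1}$ with pairwise inner products at most $1-8\eps$. The balls of radius $4\sqrt\eps$ around its points cover the unit sphere, so $|\mathcal U|=\Omega(\eps^{-(d-2)/2})$. Take at least $1/(8\eps)$ radii $\rho\in[1/2,1]$, spaced $4\eps$ apart. To the point $z=\rho u$, with $u\in\mathcal U$, attach the vector $\Delta=\frac12(4\eps-\rho,u)$. Then $\|\Delta\|\le1$ and
\[
\Delta^\top\tfrac12(1,z')=\tfrac14\big(4\eps-\rho+u^\top z'\big).
\]
This equals $\eps$ if $z'=z$. It is at most $0$ if $z'$ has a smaller radius. It is also at most $0$ if $z'=\rho u'$ with $u'\ne u$, since then $u^\top z'\le\rho(1-8\eps)\le\rho-4\eps$.

For the deterministic design, list $K$ of these points in order of non-decreasing radius. Repeat each in a block of $\lfloor T/K\rfloor$ or $\lceil T/K\rceil$ consecutive rounds. Then $S\le T\lceil T/K\rceil\le2T^2/K$.

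For the i.i.d.\ design, draw uniformly from $K$ points with a common radius, and let each block consist of the rounds that share a query. Then $\E S\le T+T^2/K\le2T^2/K$.

Finally, let $\eps=1/16$. On the unit sphere of $\R^{d-1}$, a cap $\{u':u^\top u'\ge1/2\}$ has normalized measure at most $e^{-(d-1)/8}$ \cite[Lemma~2.2]{ball}. The caps centered at the points of $\mathcal U$ cover the sphere, so $|\mathcal U|\ge e^{(d-1)/8}$. This is at least $T$ if $d\ge1+8\ln T$.
\end{proof}

\paragraph{Pricing Errors}
Let $\Theta\subset\R^d$ be the ball of radius $1/4$ around $(3/4,0,\dots,0)$. Let $\pi$ be the uniform distribution on $\Theta$, let $\sigma$ be the uniform distribution on its boundary, and let $\mu=(\pi+\sigma)/2$.

Fix a provider $i$ with parameter $\theta\in\Theta$ and Bernoulli rewards, and fix its environment $\omega$. Its mean vector $v=(\theta^\top x_t)_{t\le T}$ lies in $[1/6,2/3]^T$. For $q\in(0,1)^T$, let $\E_q$ denote expectation over independent rewards $r_\tau\sim\mathrm{Bernoulli}(q_\tau)$. For a virtual cost $y\in[0,2]$, define
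\[
G_t(y;q)=\E_q\,\alpha_t(y/2;r),\qquad V_t(y;q)=\int_y^2G_t(z;q)\,dz,\qquad H(q)=2\,\E_q\,h_i(r).
\]
These functions are multilinear in $q$, and $\partial_\tau$ denotes $\partial/\partial q_\tau$. When we omit $q$, it equals $v$. If no rival has positive virtual surplus, the optimal auction selects $i$ when $y<v_t$ and rejects it when $y>v_t$. We measure the deviation from this rule by
\[
\delta_t(y)=\big|G_t(y)-\one\{y<v_t\}\big|,\qquad e_t=\int_0^2\delta_t(y)\,dy,\qquad e=\sum_te_t .
\]

Under (Q) with bandit feedback, let $O_\tau$ indicate that $i$ is selected in round $\tau$ when it bids $1$ throughout. In all other cases, let $O_\tau=1$. Put $N_B=\sum_{\tau\in B}\E O_\tau$ and $N=\sum_BN_B$, with the expectation over the coins and the rewards of $i$. The quantities $e$, $H$ and $N$ are non-negative functions of $(\theta,\omega)$.

\begin{lemma}\label{lem:key}
Let the mechanism be admissible. Let $\omega$ be random and independent of $\theta$, and let its queries form a $(K,\eps)$-design. Then
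\[
\E_\omega\E_\pi N>\frac K{72\eps^2}\qquad\text{or}\qquad\E_\omega\E_\mu[e+H]\ge\frac{\eps T}{36d}.
\]
\end{lemma}

\begin{proof}
We keep $\omega$ fixed until the last step. For a Lipschitz function $f$ on $\Theta$, the divergence theorem gives
\begin{equation}\label{eq:div}
\big|\E_\pi[\Delta^\top\nabla f]\big|\le4d\,\|\Delta\|\,\E_\sigma|f|\qquad\text{for all }\Delta\in\R^d .
\end{equation}
Let $\Delta_0=(2,0,\dots,0)$, so that $\Delta_0^\top x_\tau=1$ for all $\tau$. Define
\[
G_t^\pm=G_t(v_t\pm\eps),\qquad
D^\pm_{t,\tau}=\partial_\tau V_t(y;q)\big|_{y=v_t\pm\eps,\ q=v},\qquad
\nu_t^\pm=\sum_\tau\max\{-D^\pm_{t,\tau},0\}.
\]
Thus $D^\pm_{t,\tau}$ measures the influence of reward $\tau$ on the rent in round $t$, and $\nu_t^\pm$ is the total negative influence. Note that $D^\pm_{t,\tau}=0$ for $\tau\ge t$.

Let $f_t^-(\theta)=V_t(v_t-\eps;v)-\eps$ and $f_t^+(\theta)=V_t(v_t+\eps;v)$. The definition of $e_t$ and the monotonicity of $G_t$ give
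\begin{equation}\label{eq:small}
|f_t^\pm|\le e_t,\qquad\eps(1-G_t^-)+\eps G_t^+\le e_t .
\end{equation}
The function $V_t$ is a finite sum of terms, each a polynomial in $q$ times the integral of a bounded monotone function of $y$. So $f_t^\pm$ is Lipschitz. The monotone functions have countably many jumps, and $v_t$ has a density under $\pi$. Hence, for $\pi$-almost every $\theta$,
\begin{equation}\label{eq:chain}
\Delta^\top\nabla f_t^\pm=\sum_\tau(\Delta^\top x_\tau)D^\pm_{t,\tau}-(\Delta^\top x_t)G_t^\pm .
\end{equation}

\medskip\noindent\textbf{Step 1: Negative influence requires a bonus.}
For any function $g$ on $\{0,1\}^T$, the derivative $\partial_\tau\E_qg$ is the expected change in $g$ when $r_\tau$ goes from $0$ to $1$. So Lemma~\ref{lem:mono} gives
\[
\partial_\tau H(q)+\sum_t\partial_\tau V_t(y_t;q)\ge0\qquad\text{for all }y_1,\dots,y_T\in[0,2].
\]
Fix $\theta$, $\tau$ and a sign, and put $q=v$. Choose $y_t=v_t\pm\eps$ if $D^\pm_{t,\tau}<0$, and $y_t=2$ otherwise. Since $V_t(2;\cdot)\equiv0$, we obtain $\sum_t\max\{-D^\pm_{t,\tau},0\}\le\partial_\tau H(v)$. The sum of the right-hand side over $\tau$ is $\Delta_0^\top\nabla_\theta H$. By \eqref{eq:div},
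\begin{equation}\label{eq:s1}
\E_\pi\sum_t\nu_t^\pm\le8d\,\E_\sigma H .
\end{equation}

\medskip\noindent\textbf{Step 2: A lower bound on the influence of the current block at $v_t-\eps$.}
Let $t\in B$. For $\tau<t$ outside $B$, we have $\Delta_B^\top x_\tau\in[-1,0]$. Therefore
\[
\sum_\tau(\Delta_B^\top x_\tau)D^-_{t,\tau}\le\eps\sum_{\tau\in B}D^-_{t,\tau}+\nu_t^- .
\]
Apply \eqref{eq:div}, \eqref{eq:small} and \eqref{eq:chain} to $f_t^-$ in the direction $\Delta_B$. This gives
\begin{equation}\label{eq:s2}
\eps\,\E_\pi\sum_{\tau\in B}D^-_{t,\tau}\ \ge\ \eps\,\E_\pi G_t^--4d\,\E_\sigma e_t-\E_\pi\nu_t^- .
\end{equation}

\medskip\noindent\textbf{Step 3: An upper bound on that influence at $v_t+\eps$.}
We have $\sum_{\tau\in B}D^+_{t,\tau}\le\sum_\tau D^+_{t,\tau}+\nu_t^+$. Apply the same three relations to $f_t^+$ in the direction $\Delta_0$, and multiply by $\eps\le1/8$. This gives
\begin{equation}\label{eq:s3}
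\eps\,\E_\pi\sum_{\tau\in B}D^+_{t,\tau}\ \le\ \eps\,\E_\pi G_t^++d\,\E_\sigma e_t+\tfrac18\E_\pi\nu_t^+ .
\end{equation}

\medskip\noindent\textbf{Step 4: A gap between the two requires observations.}
Fix $\theta$ and $y$. Let $Y$ be the selection indicator whose mean defines $G_t(y)$, and let $\xi_\tau=(r_\tau-v_\tau)/(v_\tau(1-v_\tau))$. Then $\partial_\tau G_t(y;v)=\E[Y\xi_\tau]$, and this is zero for $\tau\ge t$.

Let $\tau<t$. The indicator $O_\tau$ is determined by the coins and by $r_1,\dots,r_{\tau-1}$. If $O_\tau=0$, the run that defines $Y$ does not observe $r_\tau$. So $Y(1-O_\tau)$ is independent of $r_\tau$, and $\E[Y\xi_\tau]=\E[YO_\tau\xi_\tau]$. The terms of $Z=\sum_{\tau\in B,\,\tau<t}O_\tau\xi_\tau$ are martingale differences, and $v_\tau(1-v_\tau)\ge1/9$. Hence $\E Z=0$ and $\E Z^2\le9N_B$. By the Cauchy--Schwarz inequality,
\[
\sum_{\tau\in B}\partial_\tau G_t(y;v)=\E\big[(Y-\tfrac12)Z\big]\le\tfrac32\sqrt{N_B}.
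\]
Integrating over $y\in[v_t-\eps,v_t+\eps]$ gives
\begin{equation}\label{eq:s4}
\sum_{\tau\in B}\big(D^-_{t,\tau}-D^+_{t,\tau}\big)\le3\eps\sqrt{N_B}.
\end{equation}

\medskip\noindent\textbf{Step 5: Summation.}
Subtract \eqref{eq:s3} from \eqref{eq:s2}, and use \eqref{eq:s4} and the second inequality in \eqref{eq:small}. For $t\in B$, we obtain
\[
\eps\le\E_\pi e_t+5d\,\E_\sigma e_t+\E_\pi\big[\nu_t^-+\tfrac18\nu_t^+\big]+3\eps^2\,\E_\pi\sqrt{N_B}.
\]
Sum over $t$, and use \eqref{eq:s1} and $\sum_B|B|\sqrt{N_B}\le\sqrt{SN}$:
\[
\eps T\le\E_\pi e+5d\,\E_\sigma e+9d\,\E_\sigma H+3\eps^2\,\E_\pi\sqrt{SN}
\le18d\,\E_\mu[e+H]+3\eps^2\,\E_\pi\sqrt{SN}.
\]
Now average over $\omega$. By Cauchy--Schwarz, the last term becomes at most $3\eps^2T\sqrt{2\E_\omega\E_\pi N/K}$. If the first alternative of the lemma fails, this is at most $\eps T/2$, and the second alternative follows.
\end{proof}

\paragraph{From Pricing Errors to Regret}
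In the next lemma, a bar denotes the average over the rivals' rewards, and $\lambda=2+2\ln(2T)$.

\begin{lemma}\label{lem:convert}
Let the mechanism be EPIC and IR, with uniform priors. Fix the queries, the parameters and the rivals' costs, with provider $i$ as above, and suppose that $w_{j,t}\le0$ for all $j\ne i$ and all $t$.
\begin{enumerate}
\item $\E_{c_i}\Reg(c)\ge\bar e^2/(8T)+\bar H/2$.
\item Under (Q) with bandit feedback, $\E_{c_i}\Reg(c)\ge\bar N/3$.
\item Under (Q), $\bar e+\bar H\le2+\lambda\sup_{c_i}\Reg(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the rivals' rewards, and put $y=2c_{i,t}$. Selecting a rival gives no positive virtual surplus. So by Lemma~\ref{lem:myerson}, for $y$ outside a countable set that does not depend on the other costs of $i$, round $t$ contributes at least
\[
\max\{v_t-y,0\}-G_t(y)(v_t-y)=|y-v_t|\,\delta_t(y)
\]
to \eqref{eq:reg}. The last term of \eqref{eq:reg} contributes at least $H/2$.

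\medskip\noindent\textbf{Part 1:}
The variable $y$ is uniform on $[0,2]$. Among functions with values in $[0,1]$ and integral $e_t$, the indicator of an interval centered at $v_t$ minimizes the integral against $|y-v_t|$. Hence $\frac12\int_0^2|y-v_t|\delta_t(y)\,dy\ge e_t^2/8$. Sum over $t$ and apply Jensen's inequality.

\medskip\noindent\textbf{Part 2:}
For $y\ge2/3$, we have $\delta_t(y)=G_t(y)\ge G_t(2)=\E O_t$. Also $\frac12\int_{2/3}^2(y-v_t)\,dy\ge4/9>1/3$. Sum over $t$.

\medskip\noindent\textbf{Part 3:}
Draw the costs of $i$ independently, giving $y=2c_{i,t}$ a density on $[0,2]$ proportional to $1/\max\{|y-v_t|,1/T\}$. The normalizing constant is at most $\lambda$. Round $t$ then contributes, in expectation, at least
\[
\frac1\lambda\int_{|y-v_t|\ge1/T}\delta_t(y)\,dy\ge\frac{e_t-2/T}\lambda .
\]
This cost distribution does not depend on the realized rewards. So $\sup_{c_i}\Reg(c)\ge(\bar e-2)/\lambda+\bar H/2$. The claim follows because $\lambda\ge2$.
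\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part 1:}
Take a deterministic $(K,\eps)$-design, and draw all $M$ parameters independently from $\pi$. When all costs equal $1$, every virtual surplus is below $-1$. So the expected total number of selections is at most $\Reg_T$. Hence some provider $i$ has $\E_\omega\E_\pi N\le\Reg_T/M$, where its rivals bid $1$ throughout and have parameters drawn from $\pi$. Apply Lemma~\ref{lem:key} and Lemma~\ref{lem:convert}(3) to this provider:
\[
\Reg_T\ge\min\Big\{\frac{MK}{72\eps^2},\ \frac1\lambda\Big(\frac{\eps T}{36d}-2\Big)\Big\}.
\]
Take $\eps=\frac18(M/T)^{2/(d+6)}$. Lemma~\ref{lem:design} gives $K=\Omega((T/M)^{d/(d+6)})$. Then both $MK/\eps^2$ and $\eps T$ are $\Omega(M^{2/(d+6)}T^{(d+4)/(d+6)})$.

\medskip
For the remaining parts, let $i=1$, and give every rival the parameter $0$ and zero rewards. Then $w_{j,t}\le0$ for all rivals, whatever their costs. Draw these costs from the prior, as part of $\omega$. For a given $(K,\eps)$-design, let $\mathcal L$ be the supremum over $\theta\in\Theta$ of the loss averaged over the design. Clearly $\mathcal L\le\Loss_T$. If the second alternative of Lemma~\ref{lem:key} holds, then $\E_\omega\E_\mu e$ or $\E_\omega\E_\mu H$ is at least $\eps T/(72d)$. In either case, \eqref{eq:loss}, Lemma~\ref{lem:convert}(1) and Jensen's inequality give
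\begin{equation}\label{eq:second}
\mathcal L\ge\frac{\eps^2T}{8(72d)^2}.
\end{equation}
Below, $k=d$ for the deterministic design of Lemma~\ref{lem:design}, and $k=d-2$ for the i.i.d.\ design.

\medskip\noindent\textbf{Part 2:}
If the first alternative holds, Lemma~\ref{lem:convert}(2) gives $\mathcal L\ge K/(216\eps^2)$. Take $\eps=\frac18T^{-2/(k+8)}$, so that $K=\Omega(T^{k/(k+8)})$. Both alternatives then give $\mathcal L=\Omega(T^{(k+4)/(k+8)})$.

\medskip\noindent\textbf{Part 3:}
We always have $N\le T$. Take $\eps=aT^{-2/(k+4)}$, where the constant $a\le1/9$ satisfies $\kappa a^{-(k+4)/2}\ge72$. Then $K/(72\eps^2)\ge T$, so the first alternative fails. Now \eqref{eq:second} gives $\mathcal L=\Omega(T^{k/(k+4)})$.

\medskip\noindent\textbf{Part 4:}
By padding with zeros, we may assume that $d=1+\lceil8\ln T\rceil$. Use the i.i.d.\ $(T,1/16)$-design. Then $K/(72\eps^2)>T$, so the first alternative fails again, and \eqref{eq:second} gives $\mathcal L=\Omega(T/\log^2T)$.
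\end{proof}

Theorems~\ref{thm:ic},~\ref{thm:upper} and~\ref{thm:lower} together determine the following rates.

\begin{corollary}\label{cor:main}
Fix $d\ge2$ and uniform priors, and take infima over admissible mechanisms. Under (Q), for $M\le T$,
\[
\inf\Reg_T=\widetilde\Theta\big(M^{2/(d+6)}\,T^{(d+4)/(d+6)}\big),
\]
and for fixed $M$, $\inf\Loss_T=\Theta(T^{(d+4)/(d+8)})$. Under (S), for fixed $M$, $\inf\Loss_T$ lies between $\Omega(T^{d/(d+4)})$ and $O(T^{(d+4)/(d+8)})$. With full feedback and fixed $M$, it is $\Theta(T^{d/(d+4)})$ under both protocols.
\end{corollary}

The comparison with~\cite{patra} does not depend on the outside option in \eqref{eq:reg}. For $M\ge2$, run the proof of Part 3 of Theorem~\ref{thm:lower} with the rivals' costs fixed at $0$, and with $\E_{c_1}\Reg(c)$ in place of the loss. The rivals then have virtual surplus exactly $0$, so the outside option is redundant, and some such instance has regret $\Omega(T^{d/(d+4)})$. At $d=5$, the dimension of the experiments in~\cite{patra}, this is $\Omega(T^{5/9})$.

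%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

A linear model is cheap to learn because it can extrapolate, and a provider that produces the data can profit from that extrapolation. We showed that, with per-query bids or per-round constraints, an ex-post truthful and individually rational auction that removes this profit has a regret exponent tending to $1$ as the dimension grows. For per-query bids, we determined the exponent for both regret and loss. Bonuses, randomization and adaptive exploration do not improve on the exponents of a deterministic mechanism with non-negative weights.

\paragraph{Future Work}
For a single bid with per-round constraints and bandit feedback, the loss exponent lies between $1-4/(d+4)$ and $1-4/(d+8)$, and we do not know its exact value. For a single bid with constraints on total utility only, the proof of Lemma~\ref{lem:mono} does not apply, and the optimal rate is open. Finally, \hull\ deters throttling that saves no cost. Deterring the substitution of a cheaper model would require rewarding quality by at least the amount saved.

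\end{document}
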